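# Estimating Concurrent Processes by Pairwise Tests

Claude

*Autonomous unpublished manuscript*

***Abstract*—Acharya, Das, Jafarpour, Orlitsky and Pan gave two guarantees for the profile maximum likelihood (PML) estimate of the parameter multiset of Poisson or Bernoulli processes. With $N$ expected activities, PML is competitive with every estimator, up to a factor $e^{4\sqrt N}$ and an additive $e^{-N/3}$ in error probability. It also attains relative $L_1$ error $2\epsilon$, except with probability $e^{-N^{0.9}}$, for $\mathcal O(\epsilon^{2.1}N\log N)$ processes.**

**We give a short, self-contained proof of both, with $\epsilon^2$ in place of $\epsilon^{2.1}$. The proof builds no auxiliary estimator. It needs only a test between two given multisets, and this test comes from viewing binomial sampling as a convolution on the circle. The one result we quote is Bernstein's inequality for trigonometric polynomials.**

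## I. Introduction

Suppose that many independent users are watched for a short time, so that most of them are never seen to act. It was shown in [1] that maximum likelihood, applied to the unlabeled activity counts, still recovers the multiset of activity rates. The known proofs first construct other estimators with comparable accuracy and then transfer their guarantees to maximum likelihood. Nearly all the work lies in that construction. We show how to do without it.

### A. Notation and problem definition

A multiset $\Theta=(\theta_1\ge\theta_2\ge\cdots\ge0)$ has finitely many positive entries, and their number is its *support size*. Let $S_\Theta\overset{\rm def}{=}\sum_i\theta_i$ and $|\Theta-\Theta'|\overset{\rm def}{=}\sum_i|\theta_i-\theta_i'|$. We treat three models for the counts $\mu(i)$.

- *Bernoulli:* all $\theta_i\le1$, and the $\mu(i)\sim\mathrm{bin}(n,\theta_i)$ are independent.
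- *Poisson:* the $\mu(i)\sim\mathrm{poi}(t\theta_i)$ are independent.
- *Distribution:* $S_\Theta=1$, and $\mu(i)$ counts symbol $i$ in $\ell$ independent draws from $\Theta$.

The expected total count $N>0$ under the true multiset $\Theta$ is $nS_\Theta$, $tS_\Theta$ or $\ell$, respectively. In the last two models we set $n=\infty$.

The *profile* $\overline\varphi$ is the multiset of positive counts. We write $S_{\overline\varphi}$ for its sum and $\Theta(\overline\varphi)$ for its probability. An estimator $Q$ maps each profile to a multiset $Q_{\overline\varphi}$.

### B. PML estimators and earlier proofs

The PML estimator over a class $\mathcal C$ containing $\Theta$ is
$$\hat\Theta_{\overline\varphi}\overset{\rm def}{=}\arg\max_{\Theta'\in\mathcal C}\Theta'(\overline\varphi).$$
We use only that $\hat\Theta_{\overline\varphi}\in\mathcal C$ and $\hat\Theta_{\overline\varphi}(\overline\varphi)\ge\Theta(\overline\varphi)$.

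The $L_1$ guarantee in [1] rests on the linear-programming estimator of Valiant and Valiant [11]. It also needs that estimator's error probability to be improved from $e^{-\ell^{0.03}}$ to $e^{-\ell^{0.9}}$, which [1] states without proof.

Later work obtained the dependence $\epsilon^2$ for distributions. Hao and Orlitsky [7], [8, Appendix A.6] invoke an estimator for Lipschitz properties and take a union bound over truncated and discretized Lipschitz functions. Han and Shiragur [6] construct a stable version of local moment matching [5], using a linear program and polynomial approximations joined across local intervals. With a further chaining argument they reach accuracies $\epsilon\gg\ell^{-1/3}$. That range goes beyond [1], where $\epsilon$ is fixed, and we do not reprove it.

### C. Summary of main results

Theorem 3 is the competitive guarantee [1, Lemmas 6 and 8], with the same constants. Theorem 8 shows that PML has $L_1$ error below $2\epsilon S_\Theta$, except with probability $e^{-N^{0.9}}$, for support sizes up to a constant times
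$$\epsilon^2N\min(n,\ln N).$$
This gives [1, Theorem 14 and Corollary 15]. The Bernoulli case needs $n$ to be large. That condition appears in the lemmas of [1] but is omitted from its Corollary 15. Section V shows that our condition is weaker than the one needed there, and that some condition is necessary.

The proof has three steps.

1. PML succeeds if no profile is likely under two distant multisets (Section II).
2. A Lipschitz function of a binomial mean has an estimate with small bias and small increments (Section III). One convolution handles all parameter values at once.
3. Summing this estimate over the processes separates two distant multisets (Section IV).

Since the test may depend on the pair, we need neither a linear program nor a covering of the Lipschitz functions. The bounds are uniform in $n$, so the Poisson model follows as a limit.

Several ingredients are known. Step 1 is the counting argument of [1], restated for pairs in the spirit of Le Cam's use of tests [9]. Lipschitz duality and statistics linear in the profile are used in [5], [12]. The closest predecessor of Step 2 is the Poisson approximation in [6, Section 5.3 and Appendix B.6]. The approximation tools are credited in Section III.

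## II. Competitive guarantees for PML

We start with two standard bounds, valid in all three models.

**Fact 1.** *At most $e^{4\sqrt N}$ profiles have $S_{\overline\varphi}\le2N$, and $\Pr(S_{\overline\varphi}>2N)\le e^{-N/3}$.*

*Proof.* Profiles are integer partitions. For $s>0$, the number with sum at most $2N$ is therefore at most
$$e^{2Ns}\prod_{j\ge1}\frac1{1-e^{-sj}}=\exp\Big(2Ns+\sum_{r\ge1}\frac1{r(e^{sr}-1)}\Big)\le\exp\Big(2Ns+\frac{\pi^2}{6s}\Big).$$
Take $s=N^{-1/2}$. Next, $\mathrm E\,2^{S_{\overline\varphi}}\le e^N$ in each model, so Markov's inequality bounds the tail by $(e/4)^N\le e^{-N/3}$. □

**Lemma 2.** *Let $\Theta\in\mathcal C$ and $\mathcal F\subseteq\mathcal C$. Suppose that $\min(\Theta(\overline\varphi),\Theta'(\overline\varphi))\le\delta$ for every $\Theta'\in\mathcal F$ and every profile $\overline\varphi$. Then, for $\overline\varphi\sim\Theta$,*
$$\Pr(\hat\Theta_{\overline\varphi}\in\mathcal F)\le\delta e^{4\sqrt N}+e^{-N/3}.$$

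*Proof.* If $\hat\Theta_{\overline\varphi}\in\mathcal F$, then $\Theta(\overline\varphi)=\min(\Theta(\overline\varphi),\hat\Theta_{\overline\varphi}(\overline\varphi))\le\delta$. Sum over these profiles using Fact 1. □

**Theorem 3.** *Let $D$ be a distance. Suppose that some estimator $Q$ satisfies $\Pr(D(\Theta,Q_{\overline\varphi})\ge\epsilon)\le\delta$ under every $\Theta\in\mathcal C$. Then, under every $\Theta\in\mathcal C$,*
$$\Pr\big(D(\Theta,\hat\Theta_{\overline\varphi})\ge2\epsilon\big)\le\delta e^{4\sqrt N}+e^{-N/3}.$$

*Proof.* If $D(\Theta,\Theta')\ge2\epsilon$, then $Q_{\overline\varphi}$ is at distance at least $\epsilon$ from one of $\Theta,\Theta'$. That multiset gives $\overline\varphi$ probability at most $\delta$. Apply Lemma 2. □

## III. Relationship between binomial sampling and convolution

Let $p_{n,j}(\theta)\overset{\rm def}{=}\binom nj\theta^j(1-\theta)^{n-j}$. We substitute $\theta=\sin^2(\alpha/2)$, which turns functions on $[0,1]$ into even $2\pi$-periodic functions. Convolutions and integrals without limits are over $[-\pi,\pi]$, and $\|\cdot\|$ is the supremum norm.

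**Fact 4.** *(Bernstein's inequality [3, Chapter 4].) A trigonometric polynomial $R$ of degree at most $d$ satisfies $\|R'\|\le d\|R\|$.* □

The next lemma says that a bounded polynomial of low degree has a small unbiased estimate. For a single Chebyshev polynomial of degree $d$, the coefficient bound $(n+1)e^{d^2/n}$ is in [13, Lemma 4.4], and a bound $4e^{2d^2/n}$ of Zhang et al. is quoted in [10, Section 3.1]. We need every bounded polynomial, with no prefactor growing in $n$ or $d$. The first half of the proof is the known link between de la Vallée Poussin means and Bernstein–Durrmeyer operators [2]. The same Fourier multipliers occur for the binomial channel in [4].

**Lemma 5.** *Let $R$ be a real even trigonometric polynomial of degree at most $d\le n/2$, with $\|R\|\le1$. There are numbers $|b_j|\le e^{4d^2/n}$ such that*
$$R(\alpha)=\sum_{j=0}^{n-1}b_j\,p_{n-1,j}(\theta),\qquad\theta=\sin^2(\alpha/2).$$

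*Proof.* Put $\nu=n-1$, and let $V(u)$ be the probability density on $[-\pi,\pi]$ proportional to $\cos^{2\nu}(u/2)$. Expand
$$\cos^{2\nu}\tfrac{\alpha-\beta}2=\big(\cos\tfrac\alpha2\cos\tfrac\beta2+\sin\tfrac\alpha2\sin\tfrac\beta2\big)^{2\nu}$$
by the binomial theorem and integrate against an even function $F(\beta)$. The terms odd in $\beta$ vanish and the others are nonnegative. Hence
$$(V*F)(\alpha)=\sum_{j=0}^{\nu}p_{\nu,j}(\theta)\int w_jF\tag{1}$$
for functions $w_j\ge0$ that do not depend on $F$. The $p_{\nu,j}$ are linearly independent and sum to one, so taking $F=1$ gives $\int w_j=1$. It thus suffices to find an even $F$ with $V*F=R$ and $\|F\|\le e^{4d^2/n}$.

We have $\cos^{2\nu}(u/2)=4^{-\nu}\sum_r\binom{2\nu}{\nu+r}e^{iru}$. For integers $0\le r\le d$, convolution with $V$ therefore multiplies $\cos r\alpha$ by
$$v_\nu(r)=\frac{\nu!^2}{(\nu+r)!\,(\nu-r)!}=\prod_{j\ge n}\Big(1-\frac{r^2}{j^2}\Big).$$
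The product formula holds because $v_{j-1}(r)/v_j(r)=1-r^2/j^2$ and $v_j(r)\to1$ as $j\to\infty$.

Multiplying geometric series gives $\prod_{j\ge n}(1-z^2/j^2)^{-1}=\sum_{l\ge0}a_lz^{2l}$ for $|z|<n$, with all $a_l\ge0$. Let
$$F=\sum_{l\ge0}a_l(-1)^lR^{(2l)}.$$
This divides the coefficient of $\cos r\alpha$ in $R$ by $v_\nu(r)$, so $V*F=R$. By Fact 4, and since $(1-x)^{-1}\le e^{2x}$ on $[0,\frac12]$,
$$\|F\|\le\sum_la_ld^{2l}=\prod_{j\ge n}\Big(1-\frac{d^2}{j^2}\Big)^{-1}\le\exp\Big(2d^2\sum_{j\ge n}j^{-2}\Big)\le e^{4d^2/n}.\qquad\square$$

We combine this with Jackson's classical smoothing [3, Chapter 7]. The plug-in estimate of a 1-Lipschitz function of $n\theta$ has bias at most $\sqrt{n\theta}$. The next lemma gains a factor of order $\sqrt L$ by allowing increments of size $e^L$.

**Lemma 6.** *Let $0<L\le n$, and let $h:[0,1]\to[-1,1]$ be measurable. There is a function $g$ on $\{0,\ldots,n\}$ with $g(0)=0$ and $|g(j+1)-g(j)|\le e^L$ such that, for all $\theta\in[0,1]$ and $\mu\sim\mathrm{bin}(n,\theta)$,*
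$$\Big|\mathrm E\,g(\mu)-n\int_0^\theta h\Big|\le160\sqrt{n\theta/L}.$$

*Proof.* Let $m=\lceil\sqrt{nL}/4\rceil$, and let $K(u)$ be the probability density proportional to $\big(\sin(mu/2)/\sin(u/2)\big)^4$. It is an even trigonometric polynomial of degree $d=2m-2\le\sqrt{nL}/2\le n/2$. The ratio of sines has absolute value at most $\min(m,\pi/|u|)$, and at least $2m/\pi$ when $|u|\le\pi/m$. Therefore
$$\int|u|K(u)\,du\le\frac{2\pi^2m^2}{32m^3/\pi^3}\le\frac{20}m.$$

Let $H(\alpha)=h(\sin^2(\alpha/2))$ and apply Lemma 5 to $R=K*H$. We obtain $q=\sum_jb_jp_{n-1,j}$ with $q(\sin^2(\alpha/2))=R(\alpha)$ and $|b_j|\le e^L$. Define $g(j)=\sum_{i<j}b_i$. The polynomial $\mathrm E\,g(\mu)=\sum_jg(j)p_{n,j}(\theta)$ vanishes at $0$ and has derivative $nq(\theta)$, so it equals $n\int_0^\theta q$.

To bound the bias, fix $\theta$. Let $G(\alpha)=\frac14|\sin\alpha|$ where $\sin^2(\alpha/2)\le\theta$, and $G(\alpha)=0$ elsewhere. Changing variables and using that $K$ is even,
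$$\int_0^\theta(q-h)=\int(K*H-H)\,G=\int H\,(K*G-G).$$
We have $G\le\sqrt\theta/2$, and $G$ rises and falls once on each half of the circle. Its total variation is thus at most $2\sqrt\theta$, which gives $\int|G(\alpha-u)-G(\alpha)|\,d\alpha\le2\sqrt\theta\,|u|$. Averaging over $u\sim K$ and using $|H|\le1$,
$$n\Big|\int_0^\theta(q-h)\Big|\le\frac{40n\sqrt\theta}m\le160\sqrt{n\theta/L}.\qquad\square$$

## IV. $L_1$ guarantees for PML

We can now verify the hypothesis of Lemma 2.

**Lemma 7.** *Let $0<\epsilon\le1$, and let $L$ be a real number with $0<L\le n$. Let $\Theta,\Theta'$ have support size at most $k\le10^{-6}\epsilon^2NL$, and suppose that $|\Theta-\Theta'|\ge2\epsilon S_\Theta$. In the Bernoulli and Poisson models, every profile satisfies*
$$\min\big(\Theta(\overline\varphi),\Theta'(\overline\varphi)\big)\le\exp\big(-\epsilon^2Ne^{-2L}/256\big).$$
*In the distribution model the same bound holds with an extra factor $e\sqrt N$.*

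*Proof.* Consider first the Bernoulli model. Put $\Delta=n|\Theta-\Theta'|$ and $M=n(S_\Theta+S_{\Theta'})\ge N$. Since $M\le2N+\Delta\le2\Delta/\epsilon$, we have $\Delta\ge\epsilon M/2$.

*The test.* Let $U(x)$ and $U'(x)$ count the entries of $\Theta$ and $\Theta'$ that exceed $x$, and let $h=\mathrm{sign}(U-U')$. Both multisets are sorted, so $|U(x)-U'(x)|=\sum_i|1_{\theta_i>x}-1_{\theta'_i>x}|$. Hence
$$\sum_i\Big(\int_0^{\theta_i}h-\int_0^{\theta_i'}h\Big)=\int_0^1h\,(U-U')=|\Theta-\Theta'|.$$
Take $g$ from Lemma 6 and set $T=\sum_ig(\mu(i))$. As $g(0)=0$, this is a function of the profile. By Lemma 6 and Cauchy–Schwarz over the at most $2k$ positive entries,
$$\mathrm E_\Theta T-\mathrm E_{\Theta'}T\ge\Delta-160\sqrt{2kM/L}\ge\epsilon M/4.\tag{2}$$

*Concentration.* Under either multiset, $T$ is a function of independent bits whose means sum to at most $M$. Flipping one bit changes $T$ by at most $A=e^L$. Reveal the bits one at a time. Revealing a bit $X$ of mean $\theta$ changes the conditional mean of $T$ by $c(X-\theta)$, where $c$ depends only on earlier bits and $|c|\le A$.

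Since $e^y\le1+y+y^2$ for $|y|\le1$, the conditional mean of $e^{sc(X-\theta)}$ is at most $e^{s^2A^2\theta}$ when $|s|A\le1$. Thus $\mathrm E\,e^{s(T-\mathrm ET)}\le e^{s^2A^2M}$. Markov's inequality with $s=\pm\epsilon/(16A^2)$ gives, for each sign,
$$\Pr\big(\pm(T-\mathrm ET)\ge\epsilon M/8\big)\le\exp\big(-\epsilon^2M/(256A^2)\big).\tag{3}$$
By (2), the value $T(\overline\varphi)$ is at least $\epsilon M/8$ away from one of the two means. Under that multiset, (3) bounds the probability of $\overline\varphi$, as required.

*The other models.* In the Poisson model, apply the Bernoulli case to $t\Theta/n$ and $t\Theta'/n$ for large finite $n$. The hypotheses and $N$ are unchanged. Each profile probability is a fixed finite sum of products of binomial probabilities, and so converges to its Poisson value as $n\to\infty$.

The distribution model is the Poisson model with $t=\ell$, conditioned on $S_{\overline\varphi}=\ell$. Under both multisets this event has probability $e^{-\ell}\ell^\ell/\ell!\ge1/(e\sqrt\ell)$. □

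**Theorem 8.** *There is an absolute constant $N_0$ such that the following holds in all three models. Let $N\ge N_0$, $N^{-0.03}\le\epsilon\le1$ and*
$$k\le10^{-8}\epsilon^2N\min(n,\ln N).$$
*Let $\mathcal C$ be any class of multisets of support size at most $k$ that contains $\Theta$. Then, for $\overline\varphi\sim\Theta$,*
$$\Pr\big(|\Theta-\hat\Theta_{\overline\varphi}|\ge2\epsilon S_\Theta\big)\le e^{-N^{0.9}}.$$

*Proof.* Apply Lemma 7 with $L=\min(n,\ln N)/100$, for which $\epsilon^2Ne^{-2L}\ge N^{0.92}$. By Lemma 2, the probability is at most
$$e\sqrt N\exp\big(4\sqrt N-N^{0.92}/256\big)+e^{-N/3},$$
which is below $e^{-N^{0.9}}$ for large $N$. □

**Corollary 9.** *(Also [1, Theorem 14 and Corollary 15].) There is an absolute constant $c>0$ such that, for each $\epsilon\in(0,1]$ and all sufficiently large $N$, the conclusion of Theorem 8 holds whenever $k\le c\,\epsilon^{2.1}N\ln N$. In the Bernoulli model we assume $n\ge\ln S_\Theta$.*

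*Proof.* In the Bernoulli model, $\ln N=\ln n+\ln S_\Theta\le2n$. Hence $\min(n,\ln N)\ge\frac12\ln N$ in every model. Since $\epsilon^{2.1}\le\epsilon^2$, we can take $c=10^{-8}/2$. □

## V. Range of the parameters

We have not optimized the constants. Because Theorem 8 has $\epsilon^2$ in place of $\epsilon^{2.1}$, any prescribed $c$ is allowed in Corollary 9 once $\epsilon$ is small enough.

For fixed $\epsilon>1$, no bound on $k$ or $n$ is needed. In that case $|\Theta-\Theta'|\ge2\epsilon S_\Theta$ forces $S_{\Theta'}\ge(2\epsilon-1)S_\Theta$. The statistic $T=-S_{\overline\varphi}$ then satisfies (2) and (3) with $A=1$ and with $1-1/\epsilon$ in place of $\epsilon$. The rest of the proof is unchanged.

It remains to discuss the condition on $n$. The Bernoulli bound in [1, Lemma 13] contains the term $ke^{-n/6}$, so it is informative only when $n>6\ln k$. Since $S_\Theta\le k$, Corollary 9 covers all of that range. The following example, based on the standard moment-matching argument (see, *e.g.,* [13]), shows that large $nS_\Theta$ alone is not enough for any estimator.

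**Example 10.** Fix $n$. For $\rho>1$, let $x_0=0$ and $x_j=\rho^{j-n-1}$ for $1\le j\le n+1$. The divided-difference weights $\omega_j=\prod_{i\ne j}(x_j-x_i)^{-1}$ alternate in sign and annihilate polynomials of degree at most $n$. Normalizing $|\omega_j|$ over odd $j$ and over even $j$ thus gives two distributions on $[0,1]$ with the same first $n$ moments. Let $a>0$ be their common mean.

Let $f(x)=\min(x,x_1)$. As $\rho\to\infty$, we have $|\omega_j|x_j=o(|\omega_1|x_1)$ for $j\ge3$, so $f$ has mean $(1-o(1))a$ under the odd distribution. Its mean under the even one is at most $a/\rho$. Fix $\rho$ so that these means are above $0.9a$ and below $0.1a$.

Draw the $k$ entries of $\Theta$ independently from one of the two distributions. The profile has the same law in both cases, since binomial probabilities are polynomials of degree $n$. As $k\to\infty$, with probability tending to one, $S_\Theta=(1+o(1))ka$, and $\sum_if(\theta_i)$ is above $0.9ka$ in the first case and below $0.1ka$ in the second.

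Since $f$ is 1-Lipschitz, an estimate within $0.3S_\Theta$ of $\Theta$ would distinguish the two cases. Every estimator therefore misses this accuracy with probability at least $\frac12-o(1)$ for some such $\Theta$, although $k=\mathcal O(N)=o(N\ln N)$. □

## References

[1] J. Acharya, H. Das, A. Jafarpour, A. Orlitsky, and S. Pan. Estimating multiple concurrent processes. In *Proceedings of the IEEE International Symposium on Information Theory (ISIT)*, 2012.

[2] H. Berens and Y. Xu. On Bernstein–Durrmeyer polynomials with Jacobi weights. In *Approximation Theory and Functional Analysis*. Academic Press, 1991.

[3] R. A. DeVore and G. G. Lorentz. *Constructive Approximation*. Springer, 1993.

[4] A. Favano, M. Baniasadi, I. Zieder, L. Barletta, and A. Dytso. The binomial channel: On capacity, optimal inputs, and beta-binomial approximation. arXiv:2607.02683, 2026.

[5] Y. Han, J. Jiao, and T. Weissman. Local moment matching: A unified methodology for symmetric functional estimation and distribution estimation under Wasserstein distance. In *Conference on Learning Theory (COLT)*, 2018.

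[6] Y. Han and K. Shiragur. On the competitive analysis and high accuracy optimality of profile maximum likelihood. arXiv:2004.03166, 2020.

[7] Y. Hao and A. Orlitsky. The broad optimality of profile maximum likelihood. arXiv:1906.03794, 2019.

[8] Y. Hao and A. Orlitsky. Profile entropy: A fundamental measure for the learnability and compressibility of discrete distributions. arXiv:2002.11665, 2020.

[9] L. Le Cam. Convergence of estimates under dimensionality restrictions. *Annals of Statistics*, 1(1):38–53, 1973.

[10] Y. Liu. Replication counts for estimating a distribution of means. arXiv:2612.50815, 2027.

[11] G. Valiant and P. Valiant. Estimating the unseen: A sublinear-sample canonical estimator of distributions. *Electronic Colloquium on Computational Complexity*, Report 180, 2010.

[12] G. Valiant and P. Valiant. The power of linear estimators. In *IEEE Symposium on Foundations of Computer Science (FOCS)*, 2011.

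[13] R. K. Vinayak, W. Kong, G. Valiant, and S. M. Kakade. Maximum likelihood estimation for learning populations of parameters. arXiv:1902.04553, 2019.
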